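# Geometric Convergence of Annealed Gibbs K-Means for Mixture Regression, Uniformly in the Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

For mixtures of multivariate linear regressions, Gibbs sampling with simulated annealing is known to reach the global minimum of the within-cluster sum of squares (WCSS) with failure probability at most $C\exp(-c(\log t)^\alpha)$. Here $\alpha<1$, and the constants depend on the sample. We arrange the same two conditional draws in cycles of heating and quenching, and prove the bound $2\exp(-c(t-A\log n))$ with $A$ and $c$ independent of the sample size $n$. The bound concerns the exact minimizer and holds from every starting point. It requires a nondegenerate population minimum, which we verify for separated mixtures and for two balanced scalar regressions at every noise level. We also show that a change to the algorithm is necessary: on an explicit model, the original iteration needs $e^{\Omega(n)}$ steps under every temperature schedule. Geometric decay is optimal up to the constant in the exponent. Finally, we improve the bias and misclassification bounds to $O(1/D)$, where $D$ is the separation.

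## 1 Introduction

A population often consists of groups that obey different linear relations, with the group of each observation unrecorded. Mixtures of multivariate linear regressions describe such data. A common way to fit them is to minimize the WCSS by the K-means alternation between assignment and least squares. The objective is not convex, and this alternation can stop at a local minimum.

Simulated annealing is a classical remedy (Geman & Geman, 1984; Hajek, 1988; Celeux & Govaert, 1992). The closest work to ours is *Gibbs Sampling with Simulated Annealing K-Means for Mixture Regression*, cited below as GSA. Its main result (Theorem 3.4 there) concerns temperatures of order $(\log t)^{-\alpha}$ with $0<\alpha<1$. It bounds the probability that iterate $t$ misses the optimal labels, or a fixed neighborhood of the optimal coefficients, by
$$C\exp(-c(\log t)^\alpha).\tag{1}$$
This is slower than every power of $t$, and the dependence of $C$ and $c$ on the sample is not controlled. General annealing theory gives polynomial rates for well-chosen schedules, with exponents that again depend on the landscape (Catoni, 1992; Trouvé, 1996).

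Other guarantees address different targets. Alternating minimization approaches the optimal coefficients from a good initialization (Ghosh & Mazumdar, 2024). The mixture distribution can be learned in polynomial time (Cao et al., 2027). Ascolani & Zanella (2024) and Kumar et al. (2026) analyze Gibbs samplers for posterior distributions under random data. Lauer (2016) computes the exact minimizer for scalar responses by enumerating $O(n^{2pK(K-1)})$ labelings. These results do not say how fast annealing reaches the exact minimizer as $n$ grows.

We show that the answer depends on *when* the temperature is changed. GSA draws the coefficients and the following labels at the same temperature. We prove that this iteration can need exponentially many steps in $n$, however the temperatures are chosen. If the temperature may change between these two draws, $O(\log n)$ steps succeed with constant probability. Rejecting cycles that do not lower the WCSS then gives a geometric rate independent of $n$.

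Heating, quenching and keeping the better state is the thermal cycling of Möbius et al. (1997). That random restarts give some geometric rate on a fixed sample is also standard (Solis & Wets, 1981). Our contribution is the uniformity in $n$, together with the lower bounds. Restarts of K-means do not give this uniformity, because spurious fixed points can surround the minimizer at distance of order $1/n$. We describe the objective at that scale with no logarithmic loss, and show that a Gibbs step at temperature $1/n$ gets past these points.

## 2 Model and Algorithm

Fix $K\ge2$. The observations $z_i=(x_i,y_i)$, $1\le i\le n$, are independent copies of a pair of row vectors
$$y=xB_{u_0,0}+\epsilon,\qquad x\sim N(0,\Sigma),\quad \epsilon\sim N(0,\sigma^2I_q),\quad P(u_0=k)=p_k.\tag{2}$$
Here $x,\epsilon,u_0$ are independent and $B_{k,0}\in\mathbb R^{p\times q}$. For $\theta=(B_1,\dots,B_K)\in\mathbb R^d$, where $d=Kpq$, put
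$$e_k=y-xB_k,\qquad \ell_k(z,\theta)=|e_k|^2,\qquad m(z,\theta)=\min_k\ell_k(z,\theta).$$
Let $u(z,\theta)$ be the least minimizing index. For a labeling $\mathcal U=(u_1,\dots,u_n)$, define the WCSS, its minimum over labelings, and the population objective by
$$J(\theta,\mathcal U)=\sum_i\ell_{u_i}(z_i,\theta),\qquad F(\theta)=\sum_i m(z_i,\theta),\qquad R(\theta)=\mathbb E\,m(z,\theta).$$

Fix $\kappa>0$. We use the two conditional draws of GSA.

* **Labels at temperature $T$.** Draw the $u_i$ independently, with $P(u_i=k)\propto\exp(-\ell_k(z_i,\theta)/T)$.
* **Coefficients at temperature $T$.** Draw $\theta$ from the Gaussian density proportional to $\exp(-J(\theta,\mathcal U)/T-|\theta|^2/(2\kappa))$.

At $T=\infty$ the labels are uniform and $\theta\sim N(0,\kappa I_d)$. At $T=0$ each label is uniform among the minimizing indices, and $\theta$ is the minimum-norm least squares fit.

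A *GSA iteration* draws coefficients and then labels at one temperature. A *sweep* $S_T$ draws labels and then coefficients at one temperature. Thus $S_0$ is a K-means step, and it never increases $F$.

> **Algorithm 1: Gibbs K-means with thermal cycling**
>
> **Input:** the sample, $K$, $\kappa$, and any initial $\theta$.
>
> **For** $t=1,2,\dots$:
>
> 1. For $T=\infty,\ 1/n,\ 0$ in turn, draw $\theta'=S_0(S_T(\theta))$, and set $\theta\leftarrow\theta'$ if $F(\theta')<F(\theta)$.
> 2. Output $\theta^{(t)}=\theta$ and the labels $u(z_i,\theta^{(t)})$.

A round consists of six sweeps. The temperatures require no knowledge of the model.

## 3 Main results

### 3.1 Notations and assumptions

We write $|\cdot|$ for the Euclidean or Frobenius norm and $s_j(\cdot)$ for the $j$th largest singular value. With $\nu=\min(2,p,q)$, set
$$D=\min_{k\ne l}\frac{|\Sigma^{1/2}(B_{k,0}-B_{l,0})|}{\sigma},\qquad D_\nu=\min_{k\ne l}\frac{s_\nu(\Sigma^{1/2}(B_{k,0}-B_{l,0}))}{\sigma}.$$
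For scalar responses, $D_\nu=D$. The model is fixed as $n$ grows. "With high probability" means with probability tending to one over the sample. We denote a global minimizer of $F$ by $\hat\theta$.

**Assumption 1 (uniqueness).** The minimizer $\theta^*$ of $R$ is unique up to relabeling.

**Assumption 2 (model).** The data follow (2), with every $p_k\ge p_{\min}>0$.

**Assumption 3 (nondegenerate data).** $\Sigma$ is positive definite and $\sigma>0$.

**Assumption 4 (nondegenerate minimum).** $R$ is strongly convex on some ball around $\theta^*$.

The first three come from GSA, which also assumes that $\hat\theta$ is unique. We do not need that. Assumption 4 is a form of the positive definite Hessian condition in the central limit theorem for K-means (Pollard, 1982).

### 3.2 Theorems about estimation quality and classification accuracy

GSA bounds the bias of $\theta^*$ by $O(D^{-1/2}(\log D)^{1/4})$ and the misclassification probability by $O(D^{-1}(\log D)^{1/2})$. The first theorem improves both rates and gives a sufficient condition for Assumptions 1 and 4.

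**Theorem 3.1.** *Under Assumptions 2 and 3, there is $C_0=C_0(K,q,p_{\min})$ with the following properties. If $D\ge C_0$, every minimizer $\theta^*$ of $R$ satisfies, after relabeling,*
$$\max_k|\Sigma^{1/2}(B_k^*-B_{k,0})|\le\frac{C_0\sigma}{D},\qquad P(u(z,\theta^*)\ne u_0)\le\frac{C_0}{D}.$$
*If $D_\nu\ge C_0$, then Assumptions 1 and 4 hold.*

Large separation is not necessary for these assumptions.

**Theorem 3.2.** *Under Assumptions 2 and 3, let $K=2$, $q=1$, $p_1=p_2$ and $B_{1,0}\ne B_{2,0}$. Then Assumptions 1 and 4 hold for every $p$ and every $\sigma>0$.*

### 3.3 Theorems about algorithm convergence

We write $\mathbb P$ for probability over an algorithm's draws, with the sample fixed. The following is our main result.

**Theorem 3.3.** *Algorithm 1 has the following properties, simultaneously for all initial points and all $t\ge1$.*

*(a) For every data set, with no assumptions, there is $c>0$ such that $\mathbb P(F(\theta^{(t)})>\min F)\le e^{-ct}$.*

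*(b) Under Assumptions 1–3, for every $\delta>0$ there is $c>0$, independent of $n$, such that with high probability*
$$\mathbb P(\theta^{(t)}\text{ is not within }\delta\text{ of a relabeling of }\hat\theta)\le e^{-ct}.$$

*(c) Under Assumptions 1–4, there is $A<\infty$ depending only on the model, and for every $\eta>0$ there are $c>0$ and $n_0$, such that the following holds. For every $n\ge n_0$, with probability at least $1-\eta$ over the sample,*
$$\mathbb P\big(F(\theta^{(t)})>\min F\big)\le2\exp\big(-c\,(t-A\log n)\big).\tag{3}$$

*(d) On the event in (c), apply the sweep $S_\infty$, then $\lceil A\log n\rceil$ sweeps $S_0$, then $S_{1/n}$ and $S_0$, with no rejection. The result minimizes $F$ with probability at least $c$.*

When $\hat\theta$ is unique up to relabeling, $F(\theta^{(t)})=\min F$ means that $\theta^{(t)}$ equals a relabeling of $\hat\theta$ and that the output labeling is optimal. So (3) controls both quantities in (1), exactly and jointly. Failure probability $\delta$ requires $O(\log n+\log(1/\delta))$ sweeps. Parts (a) and (b) are elementary, and the substance lies in (c) and (d).

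The next theorem shows that no schedule gives such a bound for the GSA iteration, and that the form of the decay in (3) is optimal.

**Theorem 3.4.** *There are a model with $K=2$ and $p=q=1$ satisfying Assumptions 1–4, and constants $c,C>0$, such that the following hold with high probability.*

*(a) There is a set $\mathcal T$ containing all but a fraction $e^{-cn}$ of the labelings, each member of which differs from every optimal labeling in at least $n/50$ places. From any $\mathcal U\in\mathcal T$, a GSA iteration at any $T\in[0,\infty]$ leaves $\mathcal T$ with probability at most $e^{-cn}$.*

*(b) Any procedure that starts from $\theta=0$ and applies $t$ sweeps, at adaptively chosen temperatures and to any earlier iterates, visits no minimizer of $F$ with probability at least $e^{-Ct}$.*

By (a), $t$ GSA iterations started in $\mathcal T$ visit an optimal labeling with probability at most $te^{-cn}$. This remains true with adaptive temperatures, reheating and rejection. Tosh & Dasgupta (2014) proved slow mixing for a Gibbs sampler on Gaussian mixtures. The feature here is a single trap that persists at all temperatures.

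Finally, restarts cannot replace the sweep at temperature $1/n$.

**Theorem 3.5.** *There are a model satisfying Assumptions 1–4 and constants $c,C>0$ such that, for all large $n$, the following holds with probability at least $c$ over the sample. K-means started from $N(0,\kappa I_d)$, and abandoned if a cluster is empty, ever reaches a minimizer of $F$ with probability at most $C/n$.*

The obstruction is the pull of an observation on its own cluster. This effect is known from comparisons of Lloyd's and Hartigan's methods (Telgarsky & Vattani, 2010; Lederman et al., 2026).

## 4 Discussion

The WCSS has traps at two scales. Algorithm 1 leaves distant basins by drawing from the prior. It passes the fixed points within $O(1/n)$ of the minimizer by sampling at temperature $1/n$. K-means steps connect the two scales in $O(\log n)$ rounds.

The results are for fixed $K,p,q$. The rate supplied by the proof deteriorates at least exponentially with $Kpq$, and we make no empirical claims. Without Assumption 4, we prove a rate uniform in $n$ only for reaching a neighborhood of $\hat\theta$. We do not determine whether every temperature rule needs the $\log n$ term in (3).

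## References

Anonymous (GSA). Gibbs sampling with simulated annealing K-means for mixture regression. Manuscript under review at ICLR.

F. Ascolani and G. Zanella. Dimension-free mixing times of Gibbs samplers for Bayesian hierarchical models. *Ann. Statist.*, 2024.

Y. Cao, H. Qi and H. Wang. Learning mixtures of linear regressions in polynomial time. arXiv:2612.50967, 2027.

O. Catoni. Rough large deviation estimates for simulated annealing: application to exponential schedules. *Ann. Probab.*, 1992.

G. Celeux and G. Govaert. A classification EM algorithm for clustering and two stochastic versions. *Comput. Statist. Data Anal.*, 1992.

S. Geman and D. Geman. Stochastic relaxation, Gibbs distributions, and the Bayesian restoration of images. *IEEE TPAMI*, 1984.

A. Ghosh and A. Mazumdar. Agnostic learning of mixed linear regressions with EM and AM algorithms. arXiv:2406.01149, 2024.

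B. Hajek. Cooling schedules for optimal annealing. *Math. Oper. Res.*, 1988.

S. Kumar, P. Sarkar, K. Tian and Y. Zhu. Posterior sampling in Gaussian mixture models beyond the clusterability threshold. arXiv:2612.29319, 2026.

F. Lauer. On the complexity of switching linear regression. *Automatica*, 2016.

R. Lederman, D. Silva-Sánchez, Z. Chen, G. Mordant, A. Balanov and T. Bendory. The catastrophic failure of the k-means algorithm in high dimensions, and how Hartigan's algorithm avoids it. arXiv:2602.09936, 2026.

L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms*, 2007.

A. Möbius et al. Optimization by thermal cycling. *Phys. Rev. Lett.*, 1997.

E. Nummelin. A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete*, 1978.

D. Pollard. Strong consistency of k-means clustering. *Ann. Statist.*, 1981.

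D. Pollard. A central limit theorem for k-means clustering. *Ann. Probab.*, 1982.

F. Solis and R. Wets. Minimization by random search techniques. *Math. Oper. Res.*, 1981.

M. Telgarsky and A. Vattani. Hartigan's method: k-means clustering without Voronoi. *AISTATS*, 2010.

C. Tosh and S. Dasgupta. Lower bounds for the Gibbs sampler over mixtures of Gaussians. *ICML*, 2014.

A. Trouvé. Rough large deviation estimates for the optimal convergence speed exponent of generalized simulated annealing algorithms. *Ann. Inst. H. Poincaré Probab. Statist.*, 1996.

A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

## A Proofs of the theorems

Positive constants $c,C$ may change between occurrences and never depend on $n$. We use two published facts.

**(EP)** A VC-subgraph class with envelope $\bar f$ satisfies
$$\mathbb E\sup_f\Big|\sum_i(f(z_i)-\mathbb Ef)\Big|\le C(n\mathbb E\bar f^2)^{1/2},$$
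where $C$ depends only on the VC index (van der Vaart & Wellner, 1996, Theorems 2.6.7 and 2.14.1). We apply this coordinatewise. With one exception noted below, our classes are piecewise polynomial, with a bounded number of polynomial sign conditions of bounded degree. Their indices are therefore bounded in terms of $K,p,q$.

**(LC)** A log-concave density on $\mathbb R^d$ with covariance $Q$ is at most $C_d(\det Q)^{-1/2}$ (Lovász & Vempala, 2007, Theorem 5.14, after an affine change of variables).

### A.1 Lemmas about the population objective

Assumptions 2 and 3 are in force, so $z$ has a continuous positive density. The first lemma is a consistency statement in the manner of Pollard (1981).

**Lemma A.1.** *$R$ attains its infimum $R^*$, and the matrices in any minimizer are distinct. Under Assumption 1, for every $r>0$ there is $\iota>0$ such that, with high probability, every $\theta$ with $F(\theta)\le\min F+\iota n$ is at distance less than $r$ from a relabeling of $\theta^*$.*

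*Proof.* Adding a new matrix to a list strictly lowers the expected minimum loss, because the density is positive. Hence a list with fewer than $K$ distinct matrices has expected loss greater than $R^*$.

Suppose that $L_j\to\infty$ and $\limsup_j\mathbb E[m(z,\theta_j)\wedge L_j]\le R^*$. Along a subsequence, each matrix of $\theta_j$ either converges or diverges with a limiting direction. In the second case its loss tends to infinity almost surely. By Fatou's lemma and the preceding paragraph, all $K$ matrices converge and the limit minimizes $R$. Applied to a minimizing sequence, this gives existence.

By contradiction, it also gives $L$ and $\iota$ such that $\mathbb E[m(z,\theta)\wedge L]\ge R^*+4\iota$ whenever $\theta$ is at distance at least $r$ from all minimizers. By (EP), with high probability $F\ge n(R^*+3\iota)$ at all such points. Meanwhile $\min F\le F(\theta^*)\le n(R^*+\iota)$ with high probability. ∎

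If the matrices of $\theta$ are distinct, ties have probability zero. Writing $u=u(z,\theta)$, dominated convergence then gives $\nabla R(\theta)=\mathbb E\nabla\ell_u(z,\theta)$. Put $\omega(\theta)=\min_{k\ne l}s_\nu(B_k-B_l)$.

**Lemma A.2.** *Every minimizer of $R$ has $\omega(\theta^*)>0$.*

*Proof.* For $\nu=1$ this follows from Lemma A.1, so let $p,q\ge2$. With $u=u(z,\theta^*)$, put $H_V=\ell_u(z,\theta^*+V)-m(z,\theta^*+V)\ge0$. Since $\nabla R(\theta^*)=0$,
$$0\le R(\theta^*+V)-R(\theta^*)=\mathbb E|xV_u|^2-\mathbb EH_V.$$
Hence $\mathbb EH_V\le C|V|^2$. We show that a difference of rank one contradicts this bound.

Rotate the coordinates $x=(x_1,x')$ so that this difference acts only on $x_1$. Let $I$ be a maximal set of indices, containing that pair, whose pairwise differences act only on $x_1$. Their first rows are distinct points of $\mathbb R^q$. Choose $k,l\in I$ whose first rows are consecutive points on an edge of the convex hull, and put $\bar B=(B_k^*+B_l^*)/2$. Then $x(B_j^*-\bar B)=x_1b_j$ for $j\in I$, where $b_l=-b_k=\beta a$ with $|a|=1$ and $\beta>0$.

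Choose a closed ball $O_1$ of values of $x'$ on which $x_2>0$ and $(0,x')(B_j^*-\bar B)\neq0$ for all $j\notin I$. In the relative interior of the normal cone of the edge, choose a closed $(q-1)$-dimensional ball $O_2\subset a^\perp$ with center $v^\circ$, such that $\langle v,v^\circ\rangle>0$ on $O_2$. For $v\in O_2$ we have $\langle v,b_j\rangle<0$ whenever $b_j\notin\mathbb Ra$. Rescale $O_2$ so that $3|v|\le|(0,x')(B_j^*-\bar B)|$ for all $v\in O_2$, $x'\in O_1$ and $j\notin I$.

For a small fixed $\delta$ and $s\downarrow0$, consider the observations with
$$x'\in O_1,\quad \sqrt s\le x_1\le\delta,\quad y=x\bar B+v-\tau a,\quad v\in O_2,\quad 0<\tau<\delta s/x_1.$$
They have total probability at least $cs\log(1/s)$, and they satisfy $\tau\le\delta x_1$. Their losses are as follows.

* If $b_j=\beta_ja$, then $\ell_j=|v|^2+(\tau+x_1\beta_j)^2$, and $|\beta_j|>\beta$ unless $j\in\{k,l\}$.
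* For the other $j\in I$, $\ell_j\ge|v|^2+cx_1$.
* For $j\notin I$, $\ell_j\ge|v|^2+c$.

So for small $\delta$ we have $u=k$ and $\ell_l-\ell_k=4\beta x_1\tau\le4\beta\delta s$.

Let $V$ change only $B_l^*$, with $xV_l=sx_2v^\circ$. This lowers $\ell_l$ by $2sx_2\langle v,v^\circ\rangle-O(s^2)$. For small $\delta$, therefore, $H_V\ge cs$ on this set. Thus $\mathbb EH_V\ge cs^2\log(1/s)$ while $|V|=O(s)$, a contradiction. ∎

With $u=u(z,\theta)$, define
$$\mu_l=\ell_l-\ell_u,\qquad \psi_l=\nabla\ell_l-\nabla\ell_u,\qquad \mathcal Z(\theta,r)=\{z:\ |e_l|-|e_u|\le2r|x|\text{ for some }l\ne u\}.$$
If $z\notin\mathcal Z(\theta,r)$, then $u$ is its unique best label at every parameter within distance $r$ of $\theta$. Let $w=1+|x|+|\epsilon|$.

**Lemma A.3.** *Suppose that $\omega(\theta)>0$ and that each $B_{j,0}$ is within $\rho$ of some $B_k$. For $0<r\le1$,*
$$\mathbb E[w^4\mathbf 1_{\mathcal Z(\theta,r)}]\le Cr/\omega(\theta),\qquad C=C(K,p,q,\Sigma,\sigma,\rho).\tag{4}$$
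*Uniformly on compact sets where $\omega>0$, and for all $T>0$,*
$$\mathbb E\sum_l|\psi_l|e^{-\mu_l/T}\le CT.\tag{5}$$

*Proof.* Condition on $u_0$. On $\{j-1<w\le j\}$ the density of $(x,\epsilon)$ is at most $Ce^{-cj^2}$. It therefore suffices to bound Lebesgue integrals over $\{w\le j\}$ up to factors polynomial in $j$. We write $\lesssim$ for such bounds.

Fix $u=k$ and $l\ne k$. Put $a=e_k-e_l=x(B_l-B_k)$ and $b=e_k+e_l$. Then $b-2\epsilon$ is linear in $x$, and $\mu_l=|\langle a,b\rangle|$. If $q\ge2$,
$$\int_{|x|\le j}\frac{|x|}{|a|}\,dx\lesssim\frac1{\omega(\theta)}.\tag{6}$$
This is immediate for $p=1$. For $p\ge2$, we have $|a|\ge\omega(\theta)|x\Pi|$ for an orthogonal projection $\Pi$ of rank two, and $1/|x\Pi|$ is locally integrable.

For (4), note that $|e_k|\le|\epsilon|+\rho|x|$. If $|e_l|-|e_k|\le2r|x|$, it follows that $|a|,|b|\lesssim1$ and $|\langle a,b\rangle|\lesssim r|x|$. When $q\ge2$, this confines $\epsilon$ to a slab of width $\lesssim r|x|/|a|$, and (6) applies. When $q=1$, we have $\min(|a|,|b|)=|e_l|-|e_k|\le2r|x|$. Either $x$ lies in a slab of width $\lesssim r/\omega$, or $x$ lies in a slab of width $\lesssim1/\omega$ and, given $x$, $\epsilon$ lies in an interval of length $\lesssim r$.

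For (5), use $|\psi_l|\le2|x|(|a|+|b|)$. When $q\ge2$, integration over $\epsilon$ in the direction of $a$ contributes $O(T/|a|)$, and (6) applies. When $q=1$, take $a$ and $b$ as two of the coordinates. Then use $\int|a|e^{-|ab|/T}db=2T$ and $\int|b|e^{-|ab|/T}da=2T$. ∎

We record how a change of labels affects the gradient. For $\theta'=\theta+V$, let
$$f_{\theta,\theta'}(z)=\nabla\ell_{u(z,\theta')}(z,\theta')-\nabla\ell_{u(z,\theta)}(z,\theta').$$
Under the hypothesis of (4), for $|V|\le r\le1$,
$$|f_{\theta,\theta'}|\le Cw^2\mathbf 1_{\mathcal Z(\theta,r)}.\tag{7}$$
Since each $\ell_k$ is quadratic,
$$\nabla\ell_{u(z,\theta')}(z,\theta')-\nabla\ell_{u(z,\theta)}(z,\theta)=f_{\theta,\theta'}(z)+2\big(\mathbf 1_{\{u(z,\theta)=k\}}x^\top xV_k\big)_k.\tag{8}$$

### A.2 Proof of Theorem 3.1

A linear change of variables gives $\Sigma=I$ and $\sigma=1$. Let $\theta_0$ be the true parameter. Each estimate below involves $x$ only through its products with $\theta_0$, $\theta$, $V$ and one test direction. We may therefore project $x$ onto a subspace of dimension $\min(p,4Kq)$ containing all their columns. This leaves $\nu$ and $\omega$ unchanged and makes the constants independent of $p$.

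We have $R(\theta^*)\le R(\theta_0)\le q$ and $\min_k|x(B_{u_0,0}-B_k^*)|\le m(z,\theta^*)^{1/2}+|\epsilon|$. Hence
$$p_j\,\mathbb E\min_k|x(B_{j,0}-B_k^*)|^2\le4q.\tag{9}$$
For a nonzero matrix $\Delta$, the top singular direction gives $P(|x\Delta|\le|\Delta|/(2K\sqrt q))\le1/(2K)$. A union bound and (9) yield
$$\min_k|B_{j,0}-B_k^*|\le\rho:=(32K^2q^2/p_{\min})^{1/2}.$$
If $D>2\rho$, different $j$ are matched to different $k$. After relabeling, $\theta^*$ is then interior to the convex set
$$\Omega=\{\theta:\max_k|B_k-B_{k,0}|\le\rho+1\}.$$

For $\theta\in\Omega$, the event $u(z,\theta)\ne u_0$ implies $|x(B_u-B_{u_0})|\le2|e_{u_0}|\le Cw$. For large $D$, this confines $x$ to one of finitely many slabs of width $Cw/D$. As in Lemma A.3,
$$\mathbb E[w^2\mathbf 1_{\{u(z,\theta)\ne u_0\}}]\le C/D.\tag{10}$$
This proves the classification bound. Now take $V=\theta^*-\theta_0$, and use (10) to replace $u$ by $u_0$:
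$$0=\langle\nabla R(\theta^*),V\rangle=-2\mathbb E\langle e_u,xV_u\rangle=2\sum_kp_k|V_k|^2+O(|V|/D).$$
Thus $|V|\le C/D$.

If $D_\nu$ is large, then $\omega\ge D_\nu/2$ on $\Omega$. Take expectations in (8), and use (4), (7), (10) and $D\ge D_\nu$. For $\theta,\theta+V\in\Omega$ this gives
$$\big|\nabla R(\theta+V)-\nabla R(\theta)-2(p_kV_k)_k\big|\le C|V|/D_\nu,\tag{11}$$
first for $|V|\le1$ and then in general by subdividing the segment. So $R$ is strongly convex on $\Omega$ when $D_\nu$ is large. Assumptions 1 and 4 follow. ∎

### A.3 Proof of Theorem 3.2

Normalize, and subtract the average regression from $y$, so that $\Sigma=I$, $\sigma=1$ and the true vectors are $\pm\beta\neq0$. Write $\theta=(b-tv,b+tv)$ with $t\ge0$ and $|v|=1$. Then
$$R=1+|\beta|^2+|b|^2-H^2+(t-H)^2,\qquad H(b,v)=\mathbb E|(y-xb)(xv)|.$$
Within a component, $y-xb$ has variance $s^2=1+|\pm\beta-b|^2$ and covariance $a=\langle\pm\beta-b,v\rangle$ with $xv$. The conditional expectation of the absolute product is
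$$\tfrac2\pi\big(\sqrt{s^2-a^2}+a\arcsin(a/s)\big).\tag{12}$$
Its derivative in $a$ is $\frac2\pi\arcsin(a/s)$. It is therefore at most $\frac2\pi\phi(|\pm\beta-b|^2)$, where $\phi(r)=1+\sqrt r\arctan\sqrt r$. The function $\phi$ is concave, because $2\phi'(r)=\arctan(\sqrt r)/\sqrt r+1/(1+r)$ decreases. Hence $H\le\frac2\pi\phi(|\beta|^2+|b|^2)$.

With $\sqrt r=\tan\tau$,
$$(\phi^2)'(r)=\tau\cot\tau+\cos^2\tau+\tau^2+\tau\sin\tau\cos\tau.$$
The derivative of the right side in $\tau$ is $\cot^2\tau\,(\frac12\sin2\tau-\tau\cos2\tau)$. The bracket vanishes at $0$ and has derivative $2\tau\sin2\tau>0$ on $(0,\pi/2)$. Thus $(\phi^2)'$ increases strictly to its limit $\pi^2/4$.

Put $R_0=1+|\beta|^2-\frac4{\pi^2}\phi(|\beta|^2)^2$. We conclude that $R>R_0$ when $b\ne0$, and that $R\ge R_0+c|b|^2$ for small $b$.

At $b=0$, (12) shows that $H$ attains its maximum $H_0=\frac2\pi\phi(|\beta|^2)$ exactly at $v=\pm\beta/|\beta|$. It falls at least quadratically in the angle from these directions. So the minimizer is $b=0$, $v=\pm\beta/|\beta|$, $t=H_0$, which is unique up to relabeling.

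By (12), $R$ is smooth near this point. A null vector of its Hessian has no $b$ component, because $R\ge R_0+c|b|^2$. On $b=0$, the function $R-R_0=H_0^2-H^2+(t-H)^2$ grows quadratically. Hence the Hessian is positive definite. ∎

### A.4 Lemmas about the sample minimizer

Assumptions 1–4 are in force, and $\hat\theta$ is labeled so as to be nearest to $\theta^*$. For a labeling $\mathcal U$, let $G_{\mathcal U}V=(\sum_{u_i=k}x_i^\top x_iV_k)_k$. Then
$$J(\theta+V,\mathcal U)=J(\theta,\mathcal U)+\langle\nabla J(\theta,\mathcal U),V\rangle+\langle V,G_{\mathcal U}V\rangle.\tag{13}$$
Let $\mathcal U(\theta)=(u(z_i,\theta))_i$, and let $g(\theta)=\nabla J(\theta,\mathcal U)|_{\mathcal U=\mathcal U(\theta)}$. Since $\hat\theta$ minimizes $J(\cdot,\mathcal U(\hat\theta))$, we have $g(\hat\theta)=0$.

The difficulty is that $\hat\theta$ depends on the observations near its own cluster boundaries. We handle this using the randomness of observations far from those boundaries. The construction splits the data law as in Nummelin (1978), and the count of zeros is of Kac–Rice type.

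Choose $x^\circ$ such that the points $x^\circ B_k^*$ are distinct. Then choose a ball $O$ around $x^\circ$, a number $h>0$, and an open ball $N$ around $\theta^*$ of diameter at most one, with the following properties.

* On $N$, the function $\omega$ is bounded away from zero (Lemma A.2).
* For some $\lambda>0$ and all $\theta,\theta'\in N$, we have $\langle\nabla R(\theta')-\nabla R(\theta),\theta'-\theta\rangle\ge\lambda|\theta'-\theta|^2$.
* On $\mathcal C_k=\{(x,xB_k^*+\zeta):x\in O,\ \zeta\in[-h,h]^q\}$, we have $|e_l|-|e_k|\ge h$ for all $\theta\in N$ and $l\ne k$.

The law of $z$ is a mixture, with positive weights, of the uniform laws on $\mathcal C_1,\dots,\mathcal C_K$ and a remainder. Generate the sample from this mixture. Call an observation drawn from the $k$th uniform law an *anchor of type $k$*, and let $I_k$ index these anchors. For an anchor, $\zeta_i$ is uniform on the cube and independent of $x_i$. Let $\mathcal F$ be generated by the types, all the $x_i$, and the responses of the non-anchors.

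There are $b_0>0$ and $b_1\ge1$ such that the $\mathcal F$-measurable event
$$\sum_{i\in I_k}x_i^\top x_i\succeq b_0nI\quad\text{for all }k,\qquad\sum_i|x_i|^2\le b_1n\tag{14}$$
has high probability.

**Lemma A.4.** *For every $\eta>0$ there is $\delta>0$ such that the following holds for large $n$. Let $(E_\theta)_{\theta\in N}$ be a jointly measurable family of events in $\mathcal F$, each of probability at most $\delta$. With probability at least $1-\eta$, we have $\hat\theta\in N$ and $E_{\hat\theta}$ does not occur.*

*Proof.* By Lemma A.1, $\hat\theta\in N$ with high probability. In that case
$$\lambda|\hat\theta-\theta^*|\le|\nabla R(\hat\theta)|\le\sup_N|g/n-\nabla R|.$$
By (EP), there is $L$ such that $|\hat\theta-\theta^*|\le L/\sqrt n$ and (14) both hold with probability at least $1-\eta/2$. Define
$$\mathcal B=\{\theta\in N:|\theta-\theta^*|\le L/\sqrt n,\ E_\theta\text{ occurs}\}.$$
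This set is determined by $\mathcal F$. By Fubini's theorem, $\mathbb E\operatorname{vol}(\mathcal B)\le C\delta L^dn^{-d/2}$.

Anchors keep their labels throughout $N$. Hence on $N$,
$$g(\theta)=\Phi(\theta)-W,\qquad W_k=2\sum_{i\in I_k}x_i^\top\zeta_i,$$
where the map $\Phi$ is determined by $\mathcal F$. It is affine on each of the finitely many sets where $\mathcal U(\theta)$ is constant, with linear part $2G_{\mathcal U(\theta)}$. On (14), therefore,
$$\operatorname{vol}(\Phi(\mathcal B))\le(2b_1n)^d\operatorname{vol}(\mathcal B).$$

Given $\mathcal F$, the vector $W$ is a linear image of a uniform vector on a cube, so it is log-concave. On (14) its covariance is at least $\frac43h^2b_0nI$. By (LC), its conditional density is at most $Cn^{-d/2}$. If $\hat\theta\in\mathcal B$, then $W=\Phi(\hat\theta)\in\Phi(\mathcal B)$. So the probability that (14) holds and $\hat\theta\in\mathcal B$ is at most
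$$Cn^{-d/2}\cdot n^d\cdot\delta L^dn^{-d/2}=C\delta L^d.$$
Choose $\delta$ to make this at most $\eta/2$. ∎

**Lemma A.5.** *For all $\iota,\eta>0$ there is $M\ge1$ such that, for large $n$ and with probability at least $1-\eta$,*
$$\big|g(\theta)-n(\nabla R(\theta)-\nabla R(\hat\theta))\big|\le\iota\,(n|\theta-\hat\theta|+M)\qquad\text{for all }\theta\in N.$$

*Proof.* For fixed $\theta\in N$, let
$$Y_\theta(r)=\sup_{\theta'\in N,\ |\theta'-\theta|\le r}\Big|\sum_i\big(f_{\theta,\theta'}(z_i)-\mathbb Ef_{\theta,\theta'}\big)\Big|.$$
This is $\mathcal F$-measurable, because $f_{\theta,\theta'}$ vanishes at anchors. Since $w$ is comparable to $1+|z|$, the bounds (4), (7) and (EP) give $\mathbb EY_\theta(r)\le C\sqrt{nr}$. This also holds for $r>1$, as $N$ has diameter at most one.

Put $r_j=2^jM/n$. Let $E_\theta$ be the event that $Y_\theta(r_j)>\iota nr_j/4$ for some $j\ge0$. By Markov's inequality,
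$$P(E_\theta)\le\sum_{j\ge0}\frac{C}{\iota\sqrt{2^jM}}\le\frac{C}{\iota\sqrt M}.$$
For large $M$, Lemma A.4 excludes $E_{\hat\theta}$ with probability at least $1-\eta/2$. Then $Y_{\hat\theta}(r)\le\frac\iota2(nr+M)$ for every $r$.

Also, (EP) gives $\sup_{\theta\in N}\|G_{\mathcal U(\theta)}-\mathbb EG_{\mathcal U(\theta)}\|\le\iota n/4$ with high probability. Sum (8) over the sample and subtract its expectation at fixed parameters. Evaluating the resulting identity at the base point $\hat\theta$, where $g=0$, proves the lemma. ∎

### A.5 Proof of Theorem 3.3

Write $\Gamma=F-\min F$. Algorithm 1 never increases $\Gamma$, and its transitions commute with relabeling.

**Part (a).** The minimum is attained, since there are finitely many least squares problems. By continuity, for $\theta$ in some ball around $\hat\theta$, every best label at $\theta$ is also a best label at $\hat\theta$. From this ball $S_0$ returns a global minimizer. In each round, $S_\infty$ hits the ball with the same positive probability.

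**Part (b).** With high probability, $\sum_i|x_i|^2\le b_1n$ for a constant $b_1$. Applying (13) with $\mathcal U(\hat\theta)$ gives
$$\Gamma(\hat\theta+V)\le b_1n|V|^2.\tag{15}$$
Take $\iota$ from Lemma A.1 with $r=\delta/2$. Then $\hat\theta$ lies in a fixed bounded set. So $S_\infty$ lands within $\sqrt{\iota/b_1}$ of $\hat\theta$ with probability bounded below, uniformly in $n$. From then on $\Gamma\le\iota n$, and Lemma A.1 places the iterate within $\delta$ of a relabeling of $\hat\theta$.

**Parts (c) and (d).** We intersect finitely many events for the sample, choosing their failure probabilities to sum to less than $\eta$. One of them is (14).

*Step 1: entering $N$.* By Lemma A.1 there is $\iota_0\in(0,1]$ such that every point with $\Gamma\le\iota_0n$ has a relabeling in $N$. As in (b), $S_\infty$ reaches this sublevel set with probability at least a constant $a_0>0$. We may then assume that the current point is $\theta=\hat\theta+V\in N$.

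*Step 2: descending to distance $O(1/n)$.* Lemma A.5 with $\iota=\lambda/2$ gives
$$\langle g(\hat\theta+V),V\rangle\ge\tfrac\lambda2|V|(n|V|-M)\qquad\text{whenever }\hat\theta+V\in N.\tag{16}$$
The function $s\mapsto F(\hat\theta+sV)$ is continuous and piecewise quadratic. Outside a finite set its derivative is $\langle g(\hat\theta+sV),V\rangle$. Integrating (16) gives
$$\Gamma(\hat\theta+V)\ge\tfrac\lambda4|V|(n|V|-2M).\tag{17}$$

Suppose that $n|V|\ge4M$, and let $\mathcal U$ be any best labeling at $\theta$. The function $J(\cdot,\mathcal U)$ dominates $F$ and equals it at $\theta$. So $\langle\nabla J(\theta,\mathcal U),V\rangle$ is at least the right derivative of $F$ at $\theta$ along $V$. By (16), $|\nabla J(\theta,\mathcal U)|\ge\lambda n|V|/4$. By (13) and (15), the sweep $S_0$ therefore lowers $F$ by at least
$$\frac{|\nabla J(\theta,\mathcal U)|^2}{4b_1n}\ge\frac{\lambda^2n|V|^2}{64b_1}\ge\gamma\Gamma(\theta),\qquad\gamma=\min\Big(\frac12,\frac{\lambda^2}{64b_1^2}\Big).$$

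By (15), this applies whenever $\Gamma>16b_1M^2/n$. After $\lceil2\gamma^{-1}\log n\rceil$ further rounds, or that many sweeps $S_0$, we thus have $\Gamma\le16b_1M^2/n$. By (17), this point and all later iterates satisfy, after relabeling,
$$|\theta-\hat\theta|\le M_1/n,\qquad M_1=M\max\big(4,\sqrt{128b_1/\lambda}\big).\tag{18}$$
The constant $\gamma$ does not depend on $\eta$.

*Step 3: the observations near the boundaries.* For fixed $\theta\in N$ and $a>0$, (4) shows that some non-anchor lies in $\mathcal Z(\theta,a/n)$ with probability at most $Ca$. Define
$$Q(\theta)=\sum_{i\text{ non-anchor}}\ \sum_l|\psi_l(z_i,\theta)|\Big(\mathbf 1_{\{z_i\in\mathcal Z(\theta,2M_1/n)\}}+e^{-n\mu_l(z_i,\theta)/2}\Big).$$
Since $|\psi_l|\le Cw^2$ on $N$, (4) and (5) give $\mathbb EQ(\theta)\le C(M_1+1)$. By Markov's inequality and Lemma A.4, there are constants $a,Q_0>0$ such that, with the required probability,
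$$Q(\hat\theta)\le Q_0\quad\text{and no observation lies in }\mathcal Z(\hat\theta,a/n).\tag{19}$$
Anchors satisfy the second condition automatically for large $n$. By (14) and (19), $S_0$ maps every point within $a/n$ of $\hat\theta$ to $\hat\theta$ exactly.

*Step 4: the sweep at temperature $1/n$.* Let $\theta$ satisfy (18), and draw $\mathcal U$ at $T=1/n$. Put $\hat u_i=u(z_i,\hat\theta)$ and $\chi=\ell_l(z_i,\cdot)-\ell_{\hat u_i}(z_i,\cdot)$. Then $\mathbb P(u_i=l)\le e^{-n\chi(\theta)}$.

If $z_i\notin\mathcal Z(\hat\theta,2M_1/n)$, then $\chi(2\theta-\hat\theta)\ge0$. Since $\chi$ is quadratic and $|x_i|^2\le b_1n$,
$$\chi(\theta)\ge\frac{\chi(\hat\theta)+\chi(2\theta-\hat\theta)}2-|x_i|^2|\theta-\hat\theta|^2\ge\frac{\mu_l(z_i,\hat\theta)}2-\frac{b_1M_1^2}n.$$
Over the label draw, the expectation of $\sum_{i\text{ non-anchor}}|\psi_{u_i}(z_i,\hat\theta)|$ is therefore at most $e^{b_1M_1^2}Q_0$. The probability that some anchor receives a label other than its type is at most $nKe^{-nh^2}$.

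Since $g(\hat\theta)=0$, we have $\nabla J(\hat\theta,\mathcal U)=\sum_i\psi_{u_i}(z_i,\hat\theta)$. Hence, with probability at least $1/2$,
$$|\nabla J(\hat\theta,\mathcal U)|\le4e^{b_1M_1^2}Q_0,\qquad b_0I\preceq G_{\mathcal U}/n\preceq b_1I.$$

Now draw $\theta'$ at $T=1/n$. By (13), the vector $v=n(\theta'-\hat\theta)$ has density proportional to
$$\exp\Big(-\Big\langle\nabla J(\hat\theta,\mathcal U)+\frac{\hat\theta}{\kappa n},v\Big\rangle-\Big\langle v,\Big(\frac{G_{\mathcal U}}n+\frac I{2\kappa n^2}\Big)v\Big\rangle\Big).$$
This Gaussian has bounded mean, and its covariance is bounded above and below, uniformly in $n$ and $\theta$. So its mass on $\{|v|\le a\}$ is bounded below. By Step 3, there is a constant $a_1>0$ such that $S_0(S_{1/n}(\theta))=\hat\theta$ with probability at least $a_1$, for every $\theta$ satisfying (18).

*Step 5: conclusion.* Steps 1, 2 and 4 show that the sequence in (d) succeeds with probability at least $a_0a_1$, provided $A\ge2/\gamma$. For (c), allow $s$ rounds for Step 1 and $s$ rounds for Step 4. After $2s+\lceil2\gamma^{-1}\log n\rceil$ rounds, the failure probability is at most $(1-a_0)^s+(1-a_1)^s$. Both claims follow for large $n$ with $A=2/\gamma+1$ and $c=a_0a_1/2$. For $t<A\log n$, (3) is trivial. ∎

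### A.6 Proof of Theorem 3.4

Take $\Sigma=\sigma=1$, $B_{1,0}=0$, $B_{2,0}=D$ and $p_2=D^{-3/2}$, where $D$ is a large constant. Put $\xi=y/x$, so that $\ell_k=x^2(\xi-B_k)^2$. Write $\bar B=(B_1+B_2)/2$ and $\Delta=B_2-B_1$.

*The assumptions hold.* Integrating over $x$ gives $R=\int\min_k(\xi-B_k)^2\varrho(\xi)\,d\xi$, where
$$\varrho(\xi)=p_1\varrho_0(\xi)+p_2\varrho_0(\xi-D),\qquad\varrho_0(\xi)=\frac2{\pi(1+\xi^2)^2}.$$
By (9), every minimizer has a relabeling interior to the rectangle $|B_1|\le3$, $|B_2-D|\le3D^{3/4}$. On this rectangle,
$$\nabla^2R=2\operatorname{diag}\Big(\int_{-\infty}^{\bar B}\varrho,\ \int_{\bar B}^\infty\varrho\Big)-\frac{\Delta\varrho(\bar B)}2\begin{pmatrix}1&1\\1&1\end{pmatrix}.$$
The first term is at least $D^{-3/2}I$ and the second is $O(D^{-3})$. This proves Assumptions 1 and 4.

*The trap.* Let $G_k=\sum_{u_i=k}x_i^2$, and define
$$\mathcal T=\{\mathcal U:\ G_1,G_2\in[0.4n,0.6n]\}.$$
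With high probability, $\sum_i x_i^2=n+o(n)$ and $\sum_i x_i^4\le4n$. By Hoeffding's inequality, uniform labels then lie in $\mathcal T$ with probability at least $1-e^{-cn}$.

By Lemma A.1, with high probability every minimizer of $F$ has $\bar B\ge D/3$. Since $\int_{D/3}^\infty\varrho$ is small, every optimal labeling has $G_1\le0.1n$ or $G_1\ge0.9n$. By Cauchy–Schwarz, it differs from each member of $\mathcal T$ in at least $(0.3n)^2/(4n)>n/50$ places.

*Claim 1. If $|\bar B|\le0.15$, the labels drawn at any temperature lie in $\mathcal T$ with probability at least $1-e^{-cn}$.*

Label 2 has probability $\varpi(z)=(1+\exp(-2x^2\Delta(\xi-\bar B)/T))^{-1}$. The case $\Delta=0$ gives uniform labels, so by symmetry assume $\Delta>0$.

Condition on $x$ and $u_0=1$. Then $\xi$ is centered Gaussian with density at most $|x|/\sqrt{2\pi}$. The conditional mean of $\varpi$ is $P(\xi+\Lambda>\bar B)$ for an independent, symmetric, scaled logistic variable $\Lambda$. It therefore differs from $1/2$ by at most $|\bar B||x|/\sqrt{2\pi}$. Consequently
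$$|\mathbb Ex^2(\varpi-\tfrac12)|\le\tfrac2\pi|\bar B|+p_2<0.096.$$

The functions $x^2\varpi$ form a VC-subgraph class, since $\varpi$ is a monotone function of a linear combination of $xy$ and $x^2$ (van der Vaart & Wellner, 1996, Lemmas 2.6.15 and 2.6.18). By (EP), with high probability the corresponding sample mean has absolute value at most $0.097$, simultaneously for all such $\theta$ and $T$. The values $T=0,\infty$ follow by taking limits. Hoeffding's inequality for the label draw proves the claim.

*Claim 2. Given $\mathcal U\in\mathcal T$, the coefficients drawn at any temperature are independent Gaussians with means in $[-2,2]$ and variances at most $\min(\kappa,2T/n)$. Their midpoint has mean in $[-0.14,0.14]$.*

Put $Y_k=\sum_{u_i=k}x_iy_i$ and $H_k=G_k+T/(2\kappa)$. The means are $Y_k/H_k$ and the variances are $T/(2H_k)$. With high probability, for all labelings,
$$|Y_1|+|Y_2|\le\sum_i|x_iy_i|\le(\tfrac2\pi+2D^{-1/2})n,\qquad|Y_1+Y_2|\le2D^{-1/2}n.$$
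This gives the first assertion. The mean of the midpoint is
$$\tfrac14(Y_1+Y_2)(H_1^{-1}+H_2^{-1})+\tfrac14(Y_1-Y_2)(H_1^{-1}-H_2^{-1}).$$
Since $|H_1^{-1}-H_2^{-1}|\le5/(6n)$, its absolute value is at most $\frac5{12\pi}+O(D^{-1/2})<0.14$.

*Part (a).* At $T=\infty$ the new labels are uniform, so let $T<\infty$. Fix a small constant $\delta>0$. By Claim 2, both coefficients are within $\delta\sqrt T$ of their means, except with probability at most $4e^{-\delta^2n/4}$.

If $\delta\sqrt T\le0.01$, then $|\bar B|\le0.15$ and Claim 1 applies. Otherwise $T^{-1/2}<100\delta$ and $|B_k|\le201\delta\sqrt T$, so
$$|\ell_1-\ell_2|/T\le C\delta^2(|xy|+x^2).$$
Because the labels are drawn at this same temperature, $|\varpi-\frac12|$ obeys the same bound. The sample mean of $x^2(|xy|+x^2)$ is bounded with high probability. For small $\delta$, Hoeffding's inequality again puts the labels in $\mathcal T$ with probability at least $1-e^{-cn}$.

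*Part (b).* By the two claims and the variance bound $\kappa$, a sweep from the strip $|\bar B|\le0.15$ returns to that strip with probability at least a constant $c_1>0$, at every temperature. So all $t$ iterates stay in the strip with probability at least $c_1^t$. The strip contains no minimizer. ∎

### A.7 Proof of Theorem 3.5

Take $K=2$, $p=q=1$, $\Sigma=\sigma=1$, equal weights, and true coefficients $\mp D/2$. We keep the notation $\xi=y/x$. Fix a small absolute constant $\iota$, and take $D$ so large that the right side of (11) is at most $\iota|V|$. By uniqueness and symmetry, $\theta^*=(-\beta,\beta)$ with $\beta>0$.

Let $F'$, $g'$ and $\hat\theta'$ refer to the first $n-2$ observations, and let $\bar B'$ be the midpoint of $\hat\theta'$. Take $M$ from Lemma A.5 with $\eta=1/8$. For a large constant $W\ge M/(2\beta)$, put $s=2\beta W/n$. With probability at least $1/2$, the conclusion of Lemma A.1 holds together with the following three properties.

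1. For $\hat\theta'+sv\in N$, we have $g'(\hat\theta'+sv)/(ns)=v+O(\iota(1+|v|))$. This follows from Lemma A.5 and (11).
2. We have $\hat\theta'=\theta^*+o(1)$, and $2G_{\mathcal U(\theta)}/n=I+o(1)$ for $\theta=\hat\theta'+O(s)$. This follows from Lemma A.1, (EP) and symmetry.
3. None of these observations has both $x^2\in[W,2W]$ and $|\xi-\bar B'|\le3s$. For a fixed midpoint, such an observation exists with probability at most $C\beta We^{-W/2}$, and it cannot be an anchor. So Lemma A.4 applies when $W$ is large.

Let $E$ be the event that all this holds and that the last two observations have $x^2\in[W,(1+\iota)W]$, with $(\xi-\bar B')/s$ within $\iota$ of $-3/4$ and $3/4$ respectively. The density is positive, so $P(E)\ge c/n^2$. We now work on $E$.

*Locating the minimizer.* Integrate property 1 and expand the two added losses, using $ns^2=2\beta Ws$. For $\hat\theta'+sv\in N$,
$$\frac{F(\hat\theta'+sv)}{ns^2}=\text{const}+\Psi(v)+O(\iota(1+|v|^2)),\qquad\Psi(v)=\frac{|v|^2}2+\sum_{\zeta=\pm3/4}\min(\zeta-v_1,\ v_2-\zeta).$$
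The function $\Psi$ is the minimum of four quadratics, whose minimum values are $-5/2$, $-2$, $-2$ and $1/2$. Its unique global minimizer is $(1,-1)$.

The two added losses are $O(1)$ at $\hat\theta'$. By Lemma A.1 applied to $F'$, every minimizer of $F$ therefore has a relabeling in $N$. For small $\iota$, its midpoint is within $s/2$ of $\bar B'$.

*Two barriers.* At $v=(7/8,7/8)$, both added observations have label 1. Hence $g/(ns)=v-(2,0)+O(\iota)$. By property 2, the least squares update is $v=(2,0)+O(\iota)$, whose midpoint exceeds $\bar B'+7s/8$. In the same way, the update from $v=(-7/8,-7/8)$ has midpoint below $\bar B'-7s/8$.

A K-means step cuts the $\xi_i$ at the current midpoint and returns the two weighted means. Both means are nondecreasing functions of the cut. So each of the two half-lines outside $[\bar B'-7s/8,\ \bar B'+7s/8]$ is invariant for the midpoint. A run can reach a minimizer only if its initial midpoint lies in this interval. Under $N(0,\kappa I_2)$ this has probability $O(1/n)$.

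*Counting pairs.* For $i<j$, define $E_{ij}$ like $E$, with $i$ and $j$ in the roles of the last two observations. Fix any minimizer of $F$. On $E_{ij}$, the observations with $x^2\in[W,2W]$ and $\xi$ within $2s$ of its midpoint are exactly $i$ and $j$. The events $E_{ij}$ are therefore disjoint. Their union has probability at least $\binom n2c/n^2$, which is bounded away from zero. ∎
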